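\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\adj}{^{\star}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{A short proof of the recovery guarantee for\\
adapted variable density subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ruetz bounds the number of randomly drawn blocks of measurements
that $\ell_1$-minimisation needs when the support of the signal follows a
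non-uniform distribution. Its proof combines three Bernstein inequalities with
a theorem on random principal submatrices, which in turn rests on decoupling.
We show that two applications of one matrix Chernoff bound can replace all of
these. Including a proof of that bound, the argument takes about two pages, and
it gives the theorem in full, with constants no larger than the original ones.
One further scalar estimate removes a logarithmic factor from each hypothesis.
\end{abstract}

\section{Compressed Sensing}

Given linear measurements $y=Ax$ of a vector $x\in\C^K$ with at most $S$
non-zero entries, basis pursuit looks for $x$ by solving
\begin{equation}\label{BP}
\min_{z\in\C^K}\|z\|_1\quad\text{s.t.}\quad Az=y.
\end{equation}
The question of how few measurements make this work goes back
to~\cite{crt06,donoho06}. When $A$ consists of uniformly drawn rows of a unitary
matrix, the answer is governed by $S$ and by the largest entry of that
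matrix~\cite{cr07,cp11}. Drawing the rows with large entries more often gives
better bounds~\cite{puy11}.

The position of the non-zero entries matters as well~\cite{ahpr17}. Guarantees
tailored to one fixed support, which also allow rows to be drawn in blocks, were
obtained in~\cite{bbw19,abb}. Ruetz~\cite{ruetz} replaced the fixed support by a
probability distribution on supports, which can be learned from data, and
derived a sampling density adapted to it; see also~\cite{thesis}.

The proof in~\cite{ruetz} draws $A$ first. The scalar, vector and matrix
Bernstein inequalities control three different norms of the off-diagonal part of
$A\adj A$. The support is then handled by two results of Ruetz and
Schnass~\cite{rs21}. The harder one bounds a random principal submatrix, which
is a quadratic function of the indicators of the support. Its proof,
following~\cite{cd12}, needs a combinatorial comparison with independent
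sampling, a decoupling inequality and three Chernoff bounds. The later extension
of that result in~\cite{ak25} also goes through decoupling.

\section{Contribution}

We give a proof in which the support enters \textbf{linearly}. All that has to
be known about a support $I$ is that each block $B$ has small norm on the
columns in $I$. The square of this norm is
\[
\Big\|\sum_{i=1}^K \mathbf 1_{\{i\in I\}}\,(Be_i)(Be_i)\adj\Big\|,
\]
the norm of a sum of positive semidefinite matrices. Once $I$ is fixed, the Gram
matrices of $A$ are sums of the same kind. One inequality therefore serves for
both the support and the measurements. Decoupling, the submatrix theorem and the
three Bernstein estimates disappear, and the comparison with independent
sampling shrinks to dividing by a probability that is at least $1/(K+1)$. Apart
from basic linear algebra and probability, we quote only two classical scalar
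facts, the inequalities of Hoeffding and of Newton.

The individual ingredients are known, and our contribution is to see that they
suffice. Working with a fixed support is the approach
of~\cite{cr07,cp11,bbw19,abb}. Closest to us are Adcock, Boyer and
Brugiapaglia: the device of enlarging the support by one index comes
from~\cite[Theorem~3.8]{abb}, and the second half of our proof essentially
reproves the noiseless case of that theorem. Bounding a random set of columns by
the matrix Chernoff inequality is standard~\cite[Section~5.2]{tropp15} and also
occurs inside~\cite{cd12,rs21}. Versions of the inequality that apply directly
to dependent indicators exist~\cite{kks22,ak25}, but we do not need them.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} gives
the statements. Appendix~\ref{sec:proof} contains the entire proof of Ruetz's
theorem. Appendix~\ref{sec:sharper} is needed only for the refinement.

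\section{Notation and setting}\label{sec:setting}

We mostly keep the notation of~\cite{ruetz}. Thus $\K=\{1,\dots,K\}$, the $e_i$
are the standard basis vectors, $\Id$ is an identity matrix and $A\adj$ is the
adjoint of $A$. The $i$-th column of $A$ is $A_i$, and $A_T$ collects the
columns with index in $T\subseteq\K$. The operator norm is $\|A\|$, and
$\|A\|_{\infty,1}$ is the largest modulus of an entry. The diagonal matrices
$D_p$ and $D_T$ carry the vector $p$ and the indicator of $T$ respectively. The
semidefinite order is written $\preceq$.

\begin{definition}[Rejective sampling]\label{def:support}
Let $p\in[0,1]^K$ have integer sum $S\ge1$. Take independent Bernoulli variables
$\delta_i$ with means $p_i$ and put $\tilde I=\{i:\delta_i=1\}$. A rejective
sample with weights $p$ is a random set $I$ whose law is that of $\tilde I$
conditioned on $|\tilde I|=S$.
\end{definition}

\begin{definition}[Signal model]\label{def:signal}
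The signal is $x=\sum_{i\in I}c_i\sigma_ie_i$. Here $I$ is a rejective sample
with weights $p$, the $c_i$ are arbitrary real or complex numbers that may
depend on $I$, and the $\sigma_i$ are uniform random signs, independent of each
other and of $I$.
\end{definition}

\section{Main result}\label{sec:main}

Split the rows of a unitary matrix $A_0\in\C^{K\times K}$ into blocks
$B_1,\dots,B_M$, and let $\pi_1,\dots,\pi_M$ be positive with sum $1$. Draw
indices $j_1,\dots,j_m$ from $\pi$, independently of each other and of the
signal, and stack the rescaled blocks to form
\[
A=\Big(\frac{B_{j_\ell}}{\sqrt{m\pi_{j_\ell}}}\Big)_{1\le\ell\le m}.
\]
Throughout, $0<\varepsilon<1$ and $L:=\log(25K/\varepsilon)$, so that $L>3$.

\begin{theorem}[Ruetz]\label{thm:main}
Let $x$ be as in Definition~\ref{def:signal}. If
\begin{equation}\label{hyp}
m\ge384\,L^3\max_k\frac{\|B_k\adj B_k\|_{\infty,1}}{\pi_k}
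\quad\text{and}\quad
m\ge512\,L^2\max_k\frac{\|B_kD_pB_k\adj\|}{\pi_k},
\end{equation}
then $x$ is the unique solution of~\eqref{BP} with probability at least
$1-\varepsilon$.
\end{theorem}

Since $L\le6\log(K/\varepsilon)$ for $K\ge2$, this is~\cite[Theorem~3]{ruetz}.
It also contains the explicit version~\cite[Theorem~7]{ruetz}, where the two
maxima are multiplied by the larger factors
$384\log^2(10^4K/\varepsilon)\log(54K^2/\varepsilon)$ and
$10^4e^2\log^2(10^4K/\varepsilon)$. Weights $p_i=0$ need no special treatment.

\begin{remark}
As in~\cite{ruetz}, one draw of $A$ works for most signals, although our proof
fixes the support first. Apply the theorem with $\varepsilon^2$ in place of
$\varepsilon$, which at most doubles $L$. By Markov's inequality, with
probability at least $1-\varepsilon$ the matrix $A$ is such that the conditional
probability of failure is at most $\varepsilon$.
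\end{remark}

A little more work lowers both powers of the logarithm. The corresponding
statement for a fixed support is~\cite[Theorem~3.10]{abb}.

\begin{theorem}\label{thm:sharper}
The conclusion of Theorem~\ref{thm:main} also holds if
\[
m\ge2200\,L^2\max_k\frac{\|B_k\adj B_k\|_{\infty,1}}{\pi_k}
\quad\text{and}\quad
m\ge150\,L\max_k\frac{\|B_kD_pB_k\adj\|}{\pi_k}.
\]
\end{theorem}

\begin{corollary}
Let the blocks be the single rows $a_k$ of $A_0$, and let $\pi_k$ be
proportional to $a_kD_pa_k\adj+L\|a_k\|_\infty^2$. Then the conclusion of
Theorem~\ref{thm:main} holds if
\[
m\ge2200\Big(SL+L^2\sum_k\|a_k\|_\infty^2\Big).
\]
\end{corollary}

\begin{proof}
Since $\sum_ka_kD_pa_k\adj=\tr D_p=S$, the normalising constant of $\pi$ is
$N=S+L\sum_k\|a_k\|_\infty^2$. The two maxima in Theorem~\ref{thm:sharper} are
at most $N/L$ and $N$.
\end{proof}

For comparison, \cite[Corollary~6]{ruetz} asks for a multiple of
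$(S+\sum_k\|a_k\|_\infty^2)L^3$ rows.

\section{Discussion}

The proof explains the shape of~\eqref{hyp}. The random signs call for Gram
matrices within about $L^{-1/2}$ of the identity. To reach this accuracy, the
rescaled blocks need squared norm of order $L^{-2}$ on the support. That squared
norm is at most a mean term plus a multiple of $L$ times a coherence term, which
produces the powers $L^2$ and $L^3$. The law of the support is used only in the
estimate~\eqref{support}, so the same proof covers any support model that
satisfies it, independent sampling included. We do not know whether the powers
in Theorem~\ref{thm:sharper} are optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use three standard lemmas and prove each of them. The first is a matrix
Chernoff bound, compare~\cite{tropp15}. Its proof is the exchangeable pairs
argument of Mackey, Jordan, Chen, Farrell and
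Tropp~\cite[Lemma~3.4 and Theorem~4.1]{mackey14}, specialised to positive
summands.

\begin{lemma}\label{lem:chernoff}
Let $Y=\sum_tX_t$ be a finite sum of independent random $d\times d$ matrices,
each taking finitely many values. Suppose that $0\preceq X_t\preceq\rho\Id$ with
$\rho>0$, and that $\|\E Y\|\le\mu$. Then for $0<\eta\le1$ and $\tau>0$,
\[
\P\big(\|Y-\E Y\|\ge\eta\mu+2\rho\tau/\eta\big)\le2de^{-\tau}.
\]
\end{lemma}

\begin{proof}
Convexity of the exponential gives $(a-b)(e^a-e^b)\le\frac12(a-b)^2(e^a+e^b)$
for real $a,b$. If Hermitian matrices $U,V$ have eigenvalues $a_r,b_s$ and
orthonormal eigenvectors $u_r,v_s$, then
$\tr f(U)g(V)=\sum_{r,s}f(a_r)g(b_s)|u_r\adj v_s|^2$ for all functions $f,g$.
Summing the scalar inequality with these weights gives
\begin{equation}\label{trace}
\tr\big[(U-V)(e^U-e^V)\big]\le\tfrac12\tr\big[(U-V)^2(e^U+e^V)\big].
\end{equation}
Put $H=Y-\E Y$ and $\varphi(\theta)=\E\tr e^{\theta H}$. Let $(X_t')$ be an
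independent copy of $(X_t)$ and put $H_t=H-X_t+X_t'$. Exchanging $X_t$ with
$X_t'$ preserves the joint law and exchanges $H$ with $H_t$. We use this
symmetry once before and once after applying~\eqref{trace} to $\theta H$ and
$\theta H_t$:
\begin{align*}
\theta\varphi'(\theta)
=\theta\sum_t\E\tr\big[(X_t-X_t')e^{\theta H}\big]
&=\frac\theta2\sum_t\E\tr\big[(X_t-X_t')(e^{\theta H}-e^{\theta H_t})\big]\\
&\le\frac{\theta^2}2\sum_t\E\tr\big[(X_t-X_t')^2e^{\theta H}\big].
\end{align*}
Now $(X_t-X_t')^2\preceq2X_t^2+2(X_t')^2\preceq2\rho(X_t+X_t')$. Summed over $t$
and averaged over the copies, the last expression becomes
$2\rho(Y+\E Y)\preceq2\rho(H+2\mu\Id)$. Hence
\[
\theta\varphi'(\theta)\le
\rho\theta^2\big(\varphi'(\theta)+2\mu\varphi(\theta)\big).
\]
For $|\theta|\le1/(2\rho)$ we have $1-\rho\theta\ge1/2$, so
$\theta(\log\varphi)'(\theta)\le4\rho\mu\theta^2$. Integrating from
$\varphi(0)=d$ gives $\varphi(\theta)\le de^{2\rho\mu\theta^2}$ in this range.
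For $\theta=\eta/(2\rho)$ we obtain
$\E e^{\theta\|H\|}\le\varphi(\theta)+\varphi(-\theta)\le2de^{\theta\eta\mu}$,
and Markov's inequality gives the claim.
\end{proof}

The second lemma also follows from Darroch's theorem on the most likely number
of successes in independent trials~\cite{darroch64}. The usual entropy bound for
log-concave laws gives it directly.

\begin{lemma}\label{lem:mode}
In Definition~\ref{def:support} we have $\P(|\tilde I|=S)\ge1/(K+1)$.
\end{lemma}

\begin{proof}
The numbers $q_n=\P(|\tilde I|=n)$ are the coefficients of
$\prod_i(1-p_i+p_iz)$, and they are positive exactly on an interval of integers.
This polynomial has only real zeros, so Newton's
inequalities~\cite[\S2.22]{hlp} give $q_n^2\ge q_{n-1}q_{n+1}$. The piecewise
linear interpolation of $n\mapsto\log q_n$ is therefore concave on that
interval. Since $\E|\tilde I|=S$, two uses of Jensen's inequality give
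$\log q_S\ge\sum_nq_n\log q_n\ge-\log(K+1)$.
\end{proof}

The third lemma is the criterion of Fuchs and Tropp~\cite{fuchs04,tropp05},
combined with random signs as in~\cite{cr07}.

\begin{lemma}\label{lem:signs}
Fix $A$ and $I$. Suppose that $A_I$ is injective and that the vectors
$w_i=(A_I\adj A_I)^{-1}A_I\adj A_i$ satisfy $\|w_i\|_2<1/\sqrt{2L}$ for all
$i\notin I$. Then $x$ is the unique solution of~\eqref{BP}, except with
probability at most $4Ke^{-L}$ over the signs.
\end{lemma}

\begin{proof}
Write $c_j=|c_j|\omega_j$ with $|\omega_j|=1$ and put
$s=(\sigma_j\omega_j)_{j\in I}$. Hoeffding's inequality~\cite{hoeffding63} says
that $\P(|\sum_j\sigma_ja_j|>\sqrt{2L}\,\|a\|_2)\le2e^{-L}$ for every real
vector $a$. Apply it to the real and imaginary parts of each $s\adj w_i$. Except
with probability $4Ke^{-L}$, we get $|s\adj w_i|^2\le2L\|w_i\|_2^2<1$ for all
$i\notin I$.

Suppose that this holds, and let $Ah=0$ with $h\ne0$. The restriction of $h$ to
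$I$ is $h_I=-\sum_{i\notin I}h_iw_i$, so $h_i\ne0$ for some $i\notin I$. Thus
\[
\|x+h\|_1-\|x\|_1\ge\re(s\adj h_I)+\sum_{i\notin I}|h_i|
\ge\sum_{i\notin I}\big(1-|s\adj w_i|\big)|h_i|>0.\qedhere
\]
\end{proof}

For the proof of the theorem we put $C_k=B_k/\sqrt{m\pi_k}$. As $A_0$ is
unitary,
\begin{equation}\label{isotropy}
A\adj A=\sum_{\ell=1}^mC_{j_\ell}\adj C_{j_\ell}
\quad\text{and}\quad
\E\big[C_{j_\ell}\adj C_{j_\ell}\big]=\frac1m\sum_kB_k\adj B_k=\frac1m\Id.
\end{equation}
We also define, for $T\subseteq\K$,
\[
\kappa=\max_{k,i}\|C_ke_i\|_2^2,\qquad
\Lambda=\max_k\|C_kD_pC_k\adj\|,\qquad
\Lambda_T=\max_k\|C_kD_TC_k\adj\|=\max_k\|(C_k)_T\|^2.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\|C_ke_i\|_2^2$ is an entry of $C_k\adj C_k$, the hypotheses give
$\kappa\le1/(384L^3)$ and $\Lambda\le1/(512L^2)$.

\smallskip\noindent\emph{The support.}
For each $k$, apply Lemma~\ref{lem:chernoff} to
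\[
C_kD_{\tilde I}C_k\adj=\sum_i\delta_i\,(C_ke_i)(C_ke_i)\adj,
\]
whose mean is $C_kD_pC_k\adj$, with $\rho=\kappa$, $\mu=\Lambda$, $\eta=1$ and
$\tau=2L$. The dimensions of these $M$ matrices add up to $K$, so
$\P(\Lambda_{\tilde I}>2\Lambda+4L\kappa)\le2Ke^{-2L}$. By
Lemma~\ref{lem:mode}, conditioning on $|\tilde I|=S$ multiplies a probability by
at most $K+1\le2K$. Hence
\begin{equation}\label{support}
\P(\Lambda_I>2\Lambda+4L\kappa)\le4K^2e^{-2L}.
\end{equation}

\smallskip\noindent\emph{The measurements.}
Fix $I$ with $\Lambda_I\le2\Lambda+4L\kappa$. Each of the sets $T=I\cup\{i\}$,
$i\in\K$, satisfies
\[
\Lambda_T\le\Lambda_I+\kappa\le2\Lambda+\tfrac92L\kappa
\le\frac1{256L^2}+\frac3{256L^2}=\frac1{64L^2}.
\]
By~\eqref{isotropy}, $A_T\adj A_T$ has mean $\Id$ and is a sum of $m$
independent positive semidefinite matrices of norm at most $\Lambda_T$. Apply
Lemma~\ref{lem:chernoff} with $\rho=1/(64L^2)$, $\mu=1$, $\eta=1/(4\sqrt L)$ and
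$\tau=2L$. Except with probability $2K^2e^{-2L}$, all these sets $T$ satisfy
\[
\|A_T\adj A_T-\Id\|\le\gamma:=\frac1{2\sqrt L}.
\]
Both $A_I\adj A_I-\Id$ and, for $i\notin I$, the column $A_I\adj A_i$ are
submatrices of $A_T\adj A_T-\Id$. So $A_I$ is injective and, because $L>3$,
\[
\|w_i\|_2\le\frac\gamma{1-\gamma}=\frac1{2\sqrt L-1}<\frac1{\sqrt{2L}}
\qquad(i\notin I).
\]
Now Lemma~\ref{lem:signs} applies. As $Ke^{-L}=\varepsilon/25$, the total
probability of failure is at most $6K^2e^{-2L}+4Ke^{-L}<\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharper}}\label{sec:sharper}

We now estimate the column $A_I\adj A_i$ on its own. The gain comes from its
small variance in every fixed direction. This was exploited in~\cite{cr07}
through Talagrand's inequality; here a stopped random walk is enough.

\begin{proof}
The hypotheses give $\kappa\le1/(2200L^2)$ and $\Lambda\le1/(150L)$. With
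$\rho=1/(64L)$ it follows that
\[
2\Lambda+4L\kappa\le\rho,\qquad 5L\sqrt\kappa\le1,\qquad 34L\kappa\le\rho.
\]
The proof of~\eqref{support} made no assumption on $m$. So, at the cost of
probability $4K^2e^{-2L}$, we may fix $I$ with $\Lambda_I\le\rho$.
Lemma~\ref{lem:chernoff} with $\mu=1$, $\eta=1/4$ and $\tau=2L$ gives
$\|A_I\adj A_I-\Id\|\le1/2$, except with probability $2Ke^{-2L}$.

Fix $i\notin I$. Then $A_I\adj A_i=\sum_{\ell=1}^mv_\ell$, where the $v_\ell$
are independent copies of $v=(C_I)\adj Ce_i$ and $C=C_{j_1}$. For
$z\in\C^I$ we have $\|v\|_2^2\le\rho\|Ce_i\|_2^2$ and
$|z\adj v|^2\le\kappa\|C_Iz\|_2^2$. Together with~\eqref{isotropy} this yields
\[
\E v=0,\qquad \|v\|_2^2\le\rho\kappa,\qquad
\E\|v\|_2^2\le\frac\rho m,\qquad
\E|z\adj v|^2\le\frac\kappa m\|z\|_2^2.
\]
For fixed $z$ with $\|z\|_2^2\le4\rho$, put
\[
\Delta=\frac L\rho\big(\|z+v\|_2^2-\|z\|_2^2\big)
=\frac L\rho\big(2\re(z\adj v)+\|v\|_2^2\big).
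\]
Then $|\Delta|\le5L\sqrt\kappa\le1$ and $\E\Delta\le L/m$, and
\[
\E\Delta^2\le\frac{L^2}{\rho^2}\cdot\frac{32\rho\kappa+2\rho^2\kappa}m
\le\frac{34L^2\kappa}{\rho m}\le\frac Lm.
\]
Since $e^a\le1+a+a^2$ for $|a|\le1$, we conclude that $\E e^\Delta\le e^{2L/m}$.

Start from $z_0=0$. Put $z_\ell=z_{\ell-1}+v_\ell$ if
$\|z_{\ell-1}\|_2^2\le4\rho$, and $z_\ell=z_{\ell-1}$ otherwise. Conditioning on
one step at a time gives $\E\exp(L\|z_m\|_2^2/\rho)\le e^{2L}$. By Markov's
inequality, $\|z_m\|_2^2\le4\rho$ except with probability $e^{-2L}$. In that
case the walk never stopped, and $z_m=A_I\adj A_i$.

When all these events occur, $A_I$ is injective and
$\|w_i\|_2^2\le4\cdot4\rho<1/(2L)$ for every $i\notin I$. By
Lemma~\ref{lem:signs}, the total probability of failure is at most
$(4K^2+3K)e^{-2L}+4Ke^{-L}<\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak25}
R.~Adamczak and I.~Kavvadias.
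Matrix concentration inequalities for dependent binary random variables.
arXiv:2504.08138, 2025.

\bibitem{abb}
B.~Adcock, C.~Boyer, and S.~Brugiapaglia.
On oracle-type local recovery guarantees in compressed sensing.
\emph{Information and Inference}, 10(1):1--49, 2021.
Numbering as in arXiv:1806.03789.

\bibitem{ahpr17}
B.~Adcock, A.~C. Hansen, C.~Poon, and B.~Roman.
Breaking the coherence barrier: a new theory for compressed sensing.
\emph{Forum of Mathematics, Sigma}, 5:e4, 2017.

\bibitem{bbw19}
C.~Boyer, J.~Bigot, and P.~Weiss.
Compressed sensing with structured sparsity and structured acquisition.
\emph{Applied and Computational Harmonic Analysis}, 46(2):312--350, 2019.

\bibitem{cp11}
E.~Cand\`es and Y.~Plan.
A probabilistic and RIPless theory of compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(11):7235--7254, 2011.

\bibitem{cr07}
E.~Cand\`es and J.~Romberg.
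Sparsity and incoherence in compressive sampling.
\emph{Inverse Problems}, 23(3):969--985, 2007.

\bibitem{crt06}
E.~Cand\`es, J.~Romberg, and T.~Tao.
Robust uncertainty principles: exact signal reconstruction from highly
incomplete frequency information.
\emph{IEEE Transactions on Information Theory}, 52(2):489--509, 2006.

\bibitem{cd12}
S.~Chr\'etien and S.~Darses.
Invertibility of random submatrices via tail-decoupling and a matrix Chernoff
inequality.
\emph{Statistics and Probability Letters}, 82(7):1479--1487, 2012.

\bibitem{darroch64}
J.~N. Darroch.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 35(3):1317--1321, 1964.

\bibitem{donoho06}
D.~L. Donoho.
Compressed sensing.
\emph{IEEE Transactions on Information Theory}, 52(4):1289--1306, 2006.

\bibitem{fuchs04}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
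\emph{IEEE Transactions on Information Theory}, 50(6):1341--1344, 2004.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem{hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{kks22}
T.~Kaufman, R.~Kyng, and F.~Sold\`a.
Scalar and matrix Chernoff bounds from $\ell_\infty$-independence.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2022.

\bibitem{mackey14}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Annals of Probability}, 42(3):906--945, 2014.

\bibitem{puy11}
G.~Puy, P.~Vandergheynst, and Y.~Wiaux.
On variable density compressive sampling.
\emph{IEEE Signal Processing Letters}, 18(10):595--598, 2011.

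\bibitem{ruetz}
S.~Ruetz.
Adapted variable density subsampling for compressed sensing.
arXiv:2206.13796, 2022.

\bibitem{thesis}
S.~Ruetz.
\emph{Compressed Sensing and Dictionary Learning with Non-Uniform Support
Distribution}.
PhD thesis, University of Innsbruck, 2022.

\bibitem{rs21}
S.~Ruetz and K.~Schnass.
Submatrices with non-uniformly selected random supports and insights into sparse
approximation.
\emph{SIAM Journal on Matrix Analysis and Applications}, 42(3):1268--1289, 2021.

\bibitem{tropp05}
J.~A. Tropp.
Recovery of short, complex linear combinations via $\ell_1$ minimization.
\emph{IEEE Transactions on Information Theory}, 51(4):1568--1570, 2005.

\bibitem{tropp15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\end{thebibliography}
\end{document}
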